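\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathbf{g}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Games on Social Networks: An Efficient Centrality Index Ranks Public Goods Payoffs on All Networks If and Only If $\CLS=\FP$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal asked whether the local public goods game has, on every network, an equilibrium in which players of higher degree earn at least as much. Kakhbod and Teneketzis showed that it does not. We ask whether any other measure of centrality can replace degree. We prove that a polynomial-time, label-independent index that ranks the payoffs of some exact equilibrium on every network exists if and only if $\CLS=\FP$. If $\CLS\ne\FP$, no polynomial-time index can even guarantee a fixed positive Gini correlation with the payoffs of some symmetric equilibrium, on connected networks with degrees 17 and 18. When effort spills over at rate $1/8$, the impossibility holds without the restriction to symmetric equilibria, on networks arbitrarily close to the lowest-eigenvalue threshold for uniqueness. Finally, deciding whether a network has an equilibrium with Goyal's original property is NP-complete, even for trees.
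\end{abstract}

\section{Introduction-Motivation}

A basic aim of the theory of network games is to tell, from the network alone, which players will do well. For linear-quadratic games with weak enough complementarities this aim has been met: Katz--Bonacich centrality ranks the equilibrium payoffs (Ballester et al.\ (2006)). For the local public goods game of Bramoull\'e and Kranton (2007), Goyal (2007, p.~39) asked whether degree ranks the payoffs of at least one equilibrium. Results of this kind hold when players know only their own degrees (Galeotti et al.\ (2010)). Under complete information, Kakhbod and Teneketzis (2011) gave a counterexample.

Their example leaves two ways to repair Goyal's proposal. One can keep degree and describe the networks on which it works, which is the problem they left open. Or one can blame degree, which ignores everything beyond a player's own links, and look for a better index. The second repair is the main subject of this paper.

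An index that ranks equilibrium payoffs on all networks does exist. We show that one can be computed in polynomial time if and only if every problem in the class $\CLS$ can be solved in polynomial time. This class (Daskalakis and Papadimitriou (2011)) equals $\mathsf{PPAD}\cap\mathsf{PLS}$ (Fearnley et al.\ (2022)), and it is intractable under cryptographic assumptions (Hub\'a\v{c}ek and Yogev (2020)). For equilibria that treat identical positions identically there is no middle ground. Either some efficient index ranks payoffs perfectly, or none can guarantee any fixed positive correlation with them. This is so although an equilibrium is easy to find, since every maximal independent set gives one. We also show that the first repair leads to an NP-complete problem.

Sadler (2022) characterized the centrality comparisons that hold across games of strategic complements. On the computational side, Papadimitriou and Peng (2021) proved that finding an equilibrium of a public goods game is hard on directed networks. We start from the theorem of Fearnley et al.\ (2024) that finding a stationary point of a quadratic program is $\CLS$-complete. The closest results are those of Ghosh and Hollender (2024) and Tewolde et al.\ (2025), who proved $\CLS$-completeness for symmetric equilibria of common-payoff games, and of Deligkas et al.\ (2026), who proved it for quadratic programs with coefficients given in unary. These results concern the computation of a solution. We need hardness of a much weaker task, that of producing a ranking slightly correlated with a solution, when the only input is an unweighted graph. Borrowed techniques are credited where they are used.

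Section \ref{model} states the problem and the results. Section \ref{prelim} collects the tools. Section \ref{class} constructs the networks, and Section \ref{proofs} proves the results on indices. Section \ref{trees} treats trees, and Section \ref{concl} discusses the scope of the results.

\section{The Model and Goyal's Problem for General Indices}\label{model}

A network $\g$ is a simple undirected graph on $N$ players, not necessarily connected, with adjacency matrix $A$. Player $i$ chooses an effort $s_i\in[0,\bar s]$, has \emph{exposure} $e_i=(As)_i$, and receives
\[
\Pi_i=f(s_i+\beta e_i)-cs_i .
\]
Here $f'>0$ and $f''<0$, the unit of effort is chosen so that $f'(1)=c$, and $\bar s\ge1$. Goyal's problem concerns $\beta=1$. Spillover rates $\beta\in(0,1)$ are studied by Bramoull\'e et al.\ (2014). Throughout, \emph{equilibrium} means exact pure Nash equilibrium. An equilibrium is \emph{symmetric} if it is invariant under the automorphisms of $\g$.

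An \emph{index} is a rule that assigns a number $\varphi_i$ to each player of each network and is unaffected by relabeling the players. It is \emph{efficient} if a deterministic polynomial-time algorithm computes the ranking it induces, including ties. Degree, closeness and betweenness are efficient, as are PageRank and Katz--Bonacich centrality with rational parameters. We impose no other axiom.

\medskip
\noindent\textbf{Problem.} \textit{Is there an efficient index such that every network has an equilibrium whose payoffs are positively related to the index?}
\medskip

To allow for an imperfect relation, we say that $\varphi$ \emph{explains a share $\varepsilon$} at a profile if
\begin{equation}\label{share}
\sum_{i,j}\sgn(\varphi_i-\varphi_j)(\Pi_i-\Pi_j)\ \ge\ \varepsilon\sum_{i,j}|\Pi_i-\Pi_j| .
\end{equation}
When payoffs are not all equal, the ratio of the two sums is the Gini correlation of Schechtman and Yitzhaki (1987). It equals one for a perfect ranking and has mean zero for a random one. The left side of \eqref{share} equals
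\begin{equation}\label{rank}
2N\sum_i\rho_i\Pi_i,\qquad\text{where }\ \rho_i=\frac1N\sum_j\sgn(\varphi_i-\varphi_j)\in[-1,1].
\end{equation}

We write $\CLS=\FP$ for the statement that every problem in $\CLS$ is solvable in polynomial time. The following results hold for every $f$ and $c$ as above.

\begin{theorem}\label{main}
Let $\beta=1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\CLS=\FP$.
\item[(b)] There is an efficient index such that every network has an equilibrium with $\varphi_i\ge\varphi_j\Leftrightarrow\Pi_i\ge\Pi_j$ for all $i,j$.
\item[(c)] There is an efficient index that never ties players of different degrees, such that every network has an equilibrium with $\varphi_i>\varphi_j\Rightarrow\Pi_i\ge\Pi_j$ for all $i,j$.
\item[(d)] There are $\varepsilon>0$ and an efficient index with the following property. Every connected network in which ten players have degree 18 and all others have degree 17 has a symmetric equilibrium at which the index explains a share $\varepsilon$.
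\end{itemize}
\end{theorem}

Statement (c) is Goyal's property with $\varphi$ in place of degree. Some condition on ties is needed there, since a constant index has the property vacuously.

With weaker spillovers, neither symmetry nor independence of labels is needed. Let $\lambda_{\min}$ be the lowest eigenvalue of $A$. The equilibrium is unique when $\beta|\lambda_{\min}|<1$ (Bramoull\'e et al.\ (2014)). For rational $\beta$, convex programming gives an efficient index as in (b) on the networks with $\beta|\lambda_{\min}|\le1$; see Remark \ref{convex}. The next result shows that this threshold is sharp.

\begin{theorem}\label{weak}
Let $\beta=1/8$ and $\varepsilon,\eta>0$. Consider connected networks with degrees in $\{10,11\}$ and $\beta|\lambda_{\min}|\le1+\eta$. If a deterministic polynomial-time algorithm produces, for each such network, a ranking that explains a share $\varepsilon$ at some equilibrium, then $\CLS=\FP$.
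\end{theorem}

Following Kakhbod and Teneketzis (2011), let $\textit{PNE}^+_{\g}$ be the set of equilibria in which $\Pi_i\ge\Pi_j$ whenever $i$ has strictly more neighbors than $j$.

\begin{theorem}\label{np}
Let $\beta=1$. Deciding whether $\textit{PNE}^+_{\g}$ is nonempty is NP-complete, even when $\g$ is a tree.
\end{theorem}

\section{Preliminaries}\label{prelim}

We begin with the standard description of equilibria (Bramoull\'e and Kranton (2007)).

\begin{lemma}\label{basic}
A profile is an equilibrium if and only if $s_i=\max\{0,1-\beta e_i\}$ for all $i$. At an equilibrium, $\Pi_i\ge\Pi_j$ if and only if $e_i\ge e_j$.
\end{lemma}

\begin{proof}
The first claim is the first-order condition of a strictly concave problem. The equilibrium payoff is therefore $f(1)-c(1-\beta e_i)$ if $\beta e_i\le1$, and $f(\beta e_i)$ otherwise. This is strictly increasing in $e_i$.
\end{proof}

Let $p$ be a quadratic polynomial on $[-1,1]^n$. A point $u$ is a \emph{$\xi$-KKT point} if $\partial_kp(u)\le\xi$ whenever $u_k>-1$, and $\partial_kp(u)\ge-\xi$ whenever $u_k<1$. It is a \emph{KKT point} if this holds with $\xi=0$. The same terms apply to $[0,1]^n$. We use two published theorems.

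\begin{theorem}[Fearnley et al.\ (2024)]\label{kkt}
Computing a KKT point of a quadratic polynomial with rational coefficients on a box is $\CLS$-complete. So is computing a $\xi$-KKT point, for a rational $\xi>0$ given in binary.
\end{theorem}

\begin{theorem}[Guruswami and Sudan (2000)]\label{code}
For every fixed $\nu>0$ there is a polynomial-time map $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^{K}$, with $K=K(k)$, that has the following property. Given $k$ and a word $y\in\{\pm1\}^K$, one can list in polynomial time all $b$ for which $\mathrm{Enc}(b)$ agrees with $y$ in at least $(\frac12+\nu)K$ positions.
\end{theorem}

It is convenient to measure stationarity by the continuous function
\[
G_p(u)=\max_{v\in[-1,1]^n}\nabla p(u)\cdot(u-v)=\sum_k\bigl(u_k\,\partial_kp(u)+|\partial_kp(u)|\bigr).
\]
Let \textsc{Gap} be the problem of finding a rational $u\in[-1,1]^n$ with $G_p(u)\le1$, given a quadratic $p$ with integer coefficients. This problem is $\CLS$-hard. Indeed, by scaling $p$, it yields a point with $G_p(u)\le\xi^2$ for any rational $p$ and $\xi>0$. Every coordinate with $|\partial_kp(u)|>\xi$ then lies within $\xi$ of $-\sgn\partial_kp(u)$. Moving these coordinates to those endpoints gives a $(1+H)\xi$-KKT point, where $H$ is the largest absolute row sum of the Hessian of $p$.

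Next we pass from matrices to networks. Let $M$ be a symmetric matrix of nonnegative integers. A \emph{solution} of $M$ is a vector $x$ with
\[
x\ge0,\qquad Mx\ge\one,\qquad x\cdot(Mx-\one)=0 .
\]
Suppose that $1/\beta$ is an integer and that all diagonal entries of $M$ are at least $1/\beta$. Let $q$ be even and at least as large as every entry. We define a network $\g(M,\beta,q)$ with one \emph{class} of players $\{\alpha\}\times\mathbb Z_q$ for each row $\alpha$. For $\alpha<\alpha'$, choose a set $D\subseteq\mathbb Z_q$ of size $M_{\alpha\alpha'}$, and link $(\alpha,r)$ to $(\alpha',r')$ when $r'-r\in D$. Within class $\alpha$, do the same with a set $D=-D$ of $M_{\alpha\alpha}-1/\beta$ nonzero residues. Such a set exists because $q$ is even. A player's degree is then the row sum of its class minus $1/\beta$.

\begin{lemma}\label{lift}
In $\g(M,\beta,q)$, every index and every symmetric equilibrium is constant on classes. If a profile has average effort $x_\alpha/\beta$ in each class $\alpha$, then the average of $s_i+\beta e_i$ over class $\alpha$ is $(Mx)_\alpha$. In particular, a profile that is constant on classes is an equilibrium if and only if $x$ is a solution of $M$.
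\end{lemma}

\begin{proof}
The shift $(\alpha,r)\mapsto(\alpha,r+1)$ is an automorphism, which gives the first claim. The second follows by counting links between classes, and the third follows from Lemma \ref{basic}.
\end{proof}

\section{A Class of Topologies}\label{class}

We now construct nearly regular networks whose symmetric equilibria solve a given quadratic program. The rows of our matrix come in pairs $a^+,a^-$, and we call such a pair a \emph{cell} $a$. A cell stores a number through the way it divides effort between its two classes. We write $\clip$ for the projection of $\mathbb R$ onto $[-1,1]$. Constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{sim}
Let $p$ be a quadratic polynomial in $n$ variables with dyadic rational coefficients, some of whose variables are marked as outputs. Let $\xi\in(0,1)$ be rational and let $\ell\ge1$ be an integer. In time polynomial in $\ell$ and the binary length of $(p,\xi)$, one can construct a symmetric matrix $M$ of nonnegative integers with the following properties.
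\begin{itemize}
\item[(i)] One row sum is 19 and the others are 18. Diagonal entries lie in $\{8,9,10\}$ and other entries in $\{0,2,4,5,7\}$. All eigenvalues are at least $-\xi$.
\item[(ii)] Each output variable has $\ell$ cells called its \emph{display cells}. The number of all remaining cells is at most $1+\log\ell$ times a polynomial in the length of $(p,\xi)$.
\item[(iii)] Every solution $x$ satisfies $Mx\le(1+\xi)\one$ and determines a point $u\in[-1,1]^n$ with $G_p(u)\le\xi$. If $x$ is rational, $u$ is computable from it in polynomial time. If $a$ is a display cell of variable $k$, then $|18x_{a^\pm}-(1\mp u_k)|\le\xi$.
\end{itemize}
\end{lemma}

The paths in the proof replace small coefficients by auxiliary variables, as the gadgets of Deligkas et al.\ (2026) do. Ghosh and Hollender (2024) also represent an interval by two nonnegative variables with a penalty on their sum.

\begin{proof}
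Drop the constant term of $p$, divide $p$ and $\xi$ by a power of two, and expand the coefficients in binary. With $u_0=1$, this gives
\[
p(u)=\sum_{t=1}^T\tau_t2^{-h_t}u_{i_t}u_{j_t},\qquad\tau_t\in\{\pm1\},\quad0\le h_t\le h,
\]
where $T$ and $h$ are polynomially bounded. To obtain a connected network later, we include the two canceling terms $u_0u_k$ and $-u_0u_k$ for every $k\ge1$.

\medskip\noindent\textbf{Step 1: The cells.}
For each $k=0,\dots,n$, take a \emph{chain} of $2T+1$ cells. If $k$ is an output, extend its chain by $\ell$ display cells. Let $o$ be the first cell of chain $0$. For each term $t$, choose non-display cells $a_t$ in chain $i_t$ and $a_t'$ in chain $j_t$, so that these $2T$ cells are distinct and differ from $o$. Join $a_t$ to $a'_t$ by a \emph{path} with $m_t-1$ new interior cells. Here $m_t=m+h_t$, and $m\ge2$ is chosen below.

Give each cell $a$ a real variable $z_a$. Along path $t$, let $y_0=z_{a_t}$, let $y_1,\dots,y_{m_t-1}$ be the interior variables, and let $y_{m_t}=-\tau_tz_{a'_t}$. Put
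\[
F_t=y_0^2+5\sum_{0<r<m_t}y_r^2+y_{m_t}^2-4\sum_{r=1}^{m_t}y_{r-1}y_r .
\]
By diagonal dominance, $F_t$ is strictly convex in the interior variables. For fixed ends its minimizer satisfies $5y_r=2(y_{r-1}+y_{r+1})$. Hence the minimizer is a linear combination of $2^r$ and $2^{-r}$, and $|y_r|$ is largest at an end. The minimum equals $y_0(y_0-2y_1)+y_{m_t}(y_{m_t}-2y_{m_t-1})$, which evaluates to
\begin{equation}\label{Et}
E_t=\frac{3\theta_t}{1-\theta_t^2}\Bigl(2\tau_tz_{a_t}z_{a'_t}+\theta_t\bigl(z_{a_t}^2+z_{a'_t}^2\bigr)\Bigr),\qquad\theta_t=2^{-m_t}.
\end{equation}
Thus $F_t-E_t$ is a nonnegative quadratic form that vanishes at the minimizer.

\medskip\noindent\textbf{Step 2: The matrix.}
Define a symmetric integer matrix $S$ by
\[
z^{\top}Sz=\sum_{a\sim a'}(z_a-z_{a'})^2+\sum_tF_t ,
\]
where the first sum has one term for each pair of consecutive cells of a chain. Let $P_{aa'}=|S_{aa'}|$ for $a\ne a'$, and choose the diagonal of $P$ so that $P\one=9\cdot\one$. The off-diagonal entries of a row of $P$ sum to at most 4, so every eigenvalue of $P$ is at least 1. For all cells $a,a'$, set
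\[
M_{a^+a'^+}=M_{a^-a'^-}=P_{aa'}+S_{aa'},\qquad M_{a^+a'^-}=M_{a^-a'^+}=P_{aa'}-S_{aa'},
\]
and then add 1 to the diagonal entry in row $o^+$. Before this last addition, the rows are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Type of cell & Diagonal entry & Other nonzero entries\\
\hline
end of a chain, no path attached & 9 & $7,2$\\
inside a chain, no path attached & 9 & $5,2,2$\\
end of a chain, path attached & 8 & $4,4,2$\\
inside a chain, path attached & 8 & $4,2,2,2$\\
interior of a path & 10 & $4,4$\\
\hline
\end{tabular}
\end{center}
This proves the claims on entries and row sums.

\medskip\noindent\textbf{Step 3: An inequality satisfied by every solution.}
Change variables by $x_{a^\pm}=(\sigma_a\mp z_a)/18$. Then $x\ge0$ means $|z_a|\le\sigma_a$ for all $a$. Since $P\one=9\cdot\one$, we have
\begin{equation}\label{pot}
81\,(x^{\top}Mx-2\,\one\cdot x)=C(x)+E(x)+\text{constant},
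\end{equation}
where $E=\sum_tE_t$ and
\[
C=(\sigma-\one)^{\top}P(\sigma-\one)+\tfrac14(\sigma_o-z_o)^2+\sum_{a\sim a'}(z_a-z_{a'})^2+\sum_t(F_t-E_t).
\]
Every summand of $C$ is nonnegative. For $v\in[-1,1]^n$ and $v_0=1$, define $x(v)$ by taking $\sigma=\one$, $z=v_k$ on chain $k$, and the minimizer on each path. Then $x(v)\ge0$ and $C(x(v))=0$.

Let $x$ be a solution. The derivative of \eqref{pot} at $x$ in the direction $x(v)-x$ is $162\,(Mx-\one)\cdot x(v)\ge0$. Since $C$ is a nonnegative quadratic that vanishes at $x(v)$, its own derivative in this direction is $-2C(x)$. Therefore
\begin{equation}\label{key}
0\le2C(x)\le\nabla E(x)\cdot(x(v)-x)\qquad\text{for all }v\in[-1,1]^n .
\end{equation}

\medskip\noindent\textbf{Step 4: Consequences.}
A solution has $0\le x\le\one$, so every $z_a$ is $O(1)$. By \eqref{Et}, the right side of \eqref{key} equals
\begin{equation}\label{force}
6\cdot2^{-m}\Bigl[\sum_t\tau_t2^{-h_t}\bigl(z_{a'_t}(v_{i_t}-z_{a_t})+z_{a_t}(v_{j_t}-z_{a'_t})\bigr)+O(T2^{-m})\Bigr].
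\end{equation}
Put $\omega=(T2^{-m})^{1/2}$ and $\Lambda=2T+1+\ell$, and take $m$ large enough that $\omega\le1$. Then \eqref{key} gives $C(x)=O(\omega^2)$. Hence each $\sigma_a-1$, the difference $\sigma_o-z_o$, and each difference of consecutive chain variables is $O(\omega)$.

For $k\ge1$, let $u_k=\clip(z_a)$, where $a$ is the first cell of chain $k$. Since $|z_a|\le\sigma_a$, we get $z=u_k+O(\Lambda\omega)$ throughout chain $k$. The same holds on chain $0$ with $u_0=1$. The bracket in \eqref{force} is therefore
\[
\nabla p(u)\cdot(v-u)+O(T\Lambda\omega).
\]
By \eqref{key} it is nonnegative for every $v$, so $G_p(u)=O(T\Lambda\omega)$.

The forms $E_t$ involve disjoint variables, so the Hessian of $E$ has operator norm $O(2^{-m})$. By \eqref{pot}, $162M$ is the sum of this Hessian and the positive semidefinite Hessian of $C$. Thus all eigenvalues of $M$ are at least $-O(2^{-m})$. Also, since $\|M\|\le19$, the Hessian of $C$ has norm $O(1)$, which gives $\|\nabla C(x)\|=O(\sqrt{C(x)})=O(\omega)$. Consequently, every coordinate of $162(Mx-\one)=\nabla C(x)+\nabla E(x)$ is $O(\omega)$.

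A choice $m=O(\log(T\Lambda/\xi))$ makes all these errors at most $\xi$. The number of non-display cells is at most $(n+1)(2T+1)+T(m+h)$, which proves (ii).
\end{proof}

For this matrix we build $\g(M,\beta,10)$ using the following sets between distinct classes:
\[
D_2=\{0,1\},\quad D_4=\{0,1,2,5\},\quad D_5=\{0,1,2,3,5\},\quad D_7=\{0,\dots,6\}.
\]

\begin{lemma}\label{net}
The network $\g(M,1,10)$ is connected, ten of its players have degree 18, and the others have degree 17. The network $\g(M,\frac18,10)$ is connected, has degrees 10 and 11, and has $\lambda_{\min}\ge-8-\xi$. For $\beta=1/8$, all its equilibria are constant on classes.
\end{lemma}

\begin{proof}
The degrees follow from the row sums. Any two classes are joined by a sequence of adjacent classes, because the two classes of a chain cell are adjacent and every chain is joined to chain 0. Every player has a neighbor in each adjacent class, and two classes joined by $D_2$ lie on a single cycle. Hence both networks are connected.

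Now let $\beta=1/8$, and let $W$ be the space of vectors with zero sum on each class. On $W^\perp$, the matrix $A$ acts as $M-8I$. On $W$, the Fourier transform of $\mathbb Z_{10}$ splits $A$ into Hermitian matrices, one for each tenth root of unity $\zeta\ne1$. Their entries have absolute values $|\sum_{d\in D}\zeta^d|$. We bound these as follows.
\begin{itemize}
\item For $D_2$, the value is at most $2\cos(\pi/10)<1.91$.
\item For $D_4$, it is $|1+\zeta|$ if $\zeta^5=-1$ and $|2+\zeta+\zeta^2|$ if $\zeta^5=1$. Both are less than $2.15$.
\item For $D_5=D_4\cup\{3\}$, it is less than $3.15$.
\item For $D_7$, whose complement has three elements, it is at most 3.
\item On the diagonal, it is at most $M_{\alpha\alpha}-8$.
\end{itemize}
In the order of the table, the absolute row sums are at most $6.91$ (allowing for row $o^+$), $7.97$, $6.21$, $7.88$ and $6.30$. So $A$ has norm at most $7.97$ on $W$, and the bound on $\lambda_{\min}$ follows from Lemma \ref{sim}(i).

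Write an equilibrium as $s=s^0+s'$, with $s^0\in W^\perp$ and $s'\in W$. Let $\mathrm{BR}(s)=\max\{0,\one-As/8\}$, taken coordinatewise. Since $\mathrm{BR}(s^0)\in W^\perp$ and $\mathrm{BR}(s)=s$,
\[
\|s'\|\le\|\mathrm{BR}(s)-\mathrm{BR}(s^0)\|\le\tfrac18\|As'\|\le\tfrac{7.97}{8}\|s'\|.
\]
Hence $s'=0$.
\end{proof}

\begin{remark}[An example]
The simplest network of this kind rules out local indices without any complexity assumption. Let $\beta=1$ and keep only chain $0$, made arbitrarily long. Choose all sets $D$ with $D=-D$, and the same for both signs. Now $E=0$, so \eqref{key} forces $C=0$. In the only symmetric equilibrium, the classes $a^+$ earn $f(1)$ and the classes $a^-$ earn $f(1)-c/9$. Yet after five links are deleted from class $o^+$, exchanging the signs is an automorphism. An index that depends only on the ball of radius $r\ge1$ around a player therefore ties $a^+$ with $a^-$ in all but $O(r)$ cells. By \eqref{rank}, the share it explains is $O(r/N)$.
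\end{remark}

\section{The Answer for General Indices}\label{proofs}

A weakly correlated ranking says little about any one player. We therefore arrange for the payoffs to spell out a solution of \textsc{Gap} in an error-correcting code. Kumar and Sivakumar (1999) used codes in this way for NP witnesses. The next lemma combines their idea with the shifted bit extraction of Daskalakis et al.\ (2009), and with the geometrically decreasing weights of Krentel (1990) and Fearnley et al.\ (2024).

Fix an instance $p$ of \textsc{Gap}. Choose a polynomially bounded $d\ge1$ such that $G_p$ changes by at most $1/2$ when each coordinate changes by at most $2^{2-d}$. A string $b\in\{\pm1\}^{n\times d}$ names the point with coordinates $\clip(2\sum_j2^{-j}b_{ij})$. We call $b$ an \emph{answer} if $G_p\le1$ at this point. This can be tested in polynomial time.

\begin{lemma}\label{enc}
Fix a rational $\gamma\in(0,1)$ and a code as in Theorem \ref{code}, and let $K=K(nd)$. In polynomial time one can construct a quadratic polynomial $p'$ with dyadic coefficients, a rational $\xi\in(0,1)$, and $J$ disjoint blocks of $K$ output variables of $p'$, with the following property. At every point with $G_{p'}\le\xi$, all but at most $\gamma J$ blocks are \emph{good}: a good block $t$ is coordinatewise within $\gamma$ of $\mathrm{Enc}(b^t)$ for some answer $b^t$.
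\end{lemma}

\begin{proof}
We first build a circuit with input $u\in[-1,1]^n$ and gates
\[
w_r=\clip\bigl(L_r(u,w_1,\dots,w_{r-1})\bigr),\qquad r=1,\dots,R,
\]
where each $L_r$ is affine with integer coefficients. Let $J=\lceil n/\gamma\rceil$. For each block $t=0,\dots,J-1$ and each $i\le n$, define
\[
y_0=\frac{u_i}2+\frac{t}{2^dJ},\qquad b_{ij}=\clip(2^{d+1}Jy_{j-1}),\qquad y_j=2y_{j-1}-b_{ij}\qquad(1\le j\le d).
\]
Only the $b_{ij}$ are gates; the $y_j$ are affine expressions. For each $i$, at most one $t$ puts $2^dy_0$ at distance less than $1/(2J)$ from $\mathbb Z$. Discard these blocks, of which there are at most $n\le\gamma J$.

In any other block, induction on $j$ gives $y_{j-1}\in2^{j-1}y_0+\mathbb Z$, $\ 2^{-d}/(2J)\le|y_{j-1}|\le1$, and $b_{ij}=\sgn y_{j-1}$. Also $|y_d|\le1$. Since $y_0=\sum_j2^{-j}b_{ij}+2^{-d}y_d$, the string $b$ names a point within $2^{2-d}$ of $u$ in each coordinate. It is therefore an answer if $G_p(u)\le1/2$. In every block, append a Boolean circuit computing $\mathrm{Enc}(b)$, using $\clip(-w)$ for negation and $\clip(w+w'-1)$ for conjunction. Its $K$ output gates form the block.

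Let $B\ge1$ bound the sum of the absolute coefficients of each $L_r$, including the constant. Let $\kappa$ be the largest power of $1/2$ not exceeding $\gamma^2/(36(B+1)^{2R})$. Regard the $w_r$ as free variables in $[-1,1]$, and set
\[
p'(u,w)=p(u)+\sum_{r=1}^R\kappa^r(w_r-L_r)^2,\qquad\xi=\kappa^{R+1}.
\]
Suppose that $G_{p'}(u,w)\le\xi$. Testing the definition of $G_{p'}$ on changes of $u$ alone gives
\[
G_p(u)\le\xi+16B^2\kappa\le1/2.
\]
Next test it on the change of $w_r$ alone to $w_r^*=\clip(L_r)$. Later gates contribute at most $8B^2\kappa^{r+1}$ in absolute value to $\partial p'/\partial w_r$, and $(w_r-L_r)(w_r-w_r^*)\ge(w_r-w_r^*)^2$. Hence
\[
2\kappa^r(w_r-w_r^*)^2\le\xi+16B^2\kappa^{r+1},
\]
so $|w_r-w_r^*|\le3B\sqrt\kappa$. By induction, $w_r$ is within $3(B+1)^r\sqrt\kappa\le\gamma$ of the exact value of gate $r$ on input $u$. Thus every block that was not discarded is good.
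\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{weak}]
\textbf{(a) implies (b).}
Apply color refinement to $\g$. That is, start with one color, and repeatedly recolor each player by its old color and the multiset of its neighbors' colors, numbering the new colors lexicographically. After at most $N$ rounds the partition is stable. There are then $n_\alpha$ players of color $\alpha$, and each has the same number $Q_{\alpha\alpha'}$ of neighbors of color $\alpha'$. These numbers, and each player's color, are unaffected by relabeling. Consider on the unit cube the polynomial
\begin{equation}\label{quot}
\sum_\alpha n_\alpha\bigl(x_\alpha^2+\beta x_\alpha(Qx)_\alpha-2x_\alpha\bigr).
\end{equation}
Since $n_\alpha Q_{\alpha\alpha'}=n_{\alpha'}Q_{\alpha'\alpha}$, its partial derivatives are $2n_\alpha(x_\alpha+\beta(Qx)_\alpha-1)$. Its KKT points therefore satisfy $x_\alpha=\max\{0,1-\beta(Qx)_\alpha\}$. By (a) and Theorem \ref{kkt}, a deterministic polynomial-time algorithm finds one. Give effort $x_\alpha$ to the players of color $\alpha$, and set $\varphi_i=e_i$. The algorithm never sees the labels, so $\varphi$ is an efficient index. Lemma \ref{basic} gives (b).

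\medskip\noindent\textbf{(b) implies (c) and (d).}
For (c), break the ties of $\varphi$ by degree. For (d), note that players related by an automorphism have equal indices. In the equilibrium of (b) they have equal payoffs, and hence equal exposures and efforts. That equilibrium is thus symmetric, and \eqref{share} holds with $\varepsilon=1$.

\medskip\noindent\textbf{(c) implies (a).}
Given an instance $p$ of \textsc{Gap}, take $M$ from Lemma \ref{sim} with $\xi=1/2$, $\ell=1$ and no outputs. Let $\g$ be the disjoint union of $\g(M,1,10)$ and $\g(2M,1,20)$. The first part has degrees 17 and 18, and the second has degrees 35 and 37. So no value of $\varphi$ occurs in both parts.

Take an equilibrium as in (c), and call a player active if its effort is positive. We use the threshold argument of Kakhbod and Teneketzis (2011). If $i$ is active and $j$ is not, then $e_i<1\le e_j$, so $\Pi_i<\Pi_j$ and hence $\varphi_i\le\varphi_j$. Let $\mu$ be the largest index value of an active player. All players below $\mu$ are active, and all players above $\mu$ are inactive.

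One of the two parts does not contain the value $\mu$. In that part each class is wholly active or wholly inactive. Let $U$ be the set of its classes with index below $\mu$. By Lemma \ref{lift}, the class averages of effort, doubled if the part is the second one, satisfy
\[
x\ge0,\qquad Mx\ge\one,\qquad(Mx)_\alpha=1\ \ (\alpha\in U),\qquad x_\alpha=0\ \ (\alpha\notin U).
\]
The ranking leaves only $O(N)$ candidates for $U$. For each of them we solve this linear program. At least one is feasible, and every feasible point is a solution of $M$. Lemma \ref{sim}(iii) then solves \textsc{Gap}.

\medskip\noindent\textbf{(d) implies (a), and Theorem \ref{weak}.}
We treat $\beta=1$ and $\beta=1/8$ together. We may assume that $\varepsilon$ and $\eta$ are rational and at most 1; put $\eta=1$ when $\beta=1$. Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon$, and use the code with $\nu=\varepsilon/8$.

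Given an instance $p$ of \textsc{Gap}, obtain $p'$ and $\xi$ from Lemma \ref{enc}. Apply Lemma \ref{sim} to $p'$ with tolerance $\min\{\xi,\gamma,\eta\}$. By part (ii) of that lemma, a polynomially large $\ell$ makes the non-display cells at most a fraction $\gamma$ of all cells. By Lemma \ref{net}, $\g(M,\beta,10)$ belongs to the required class of networks. Compute the ranking $\varphi$ of its players.

Let $s$ be the promised equilibrium at which \eqref{share} holds. It is used only in the analysis. It is constant on classes, by Lemma \ref{lift} if $\beta=1$ and by Lemma \ref{net} if $\beta=1/8$. It thus gives a solution $x$ of $M$, and so a point with $G_{p'}\le\xi$. Condition \eqref{share} is unchanged if we replace the payoffs by
\[
\pi_i=1+\frac{18\beta}{c}\bigl(\Pi_i-f(1)\bigr).
\]
A player of class $\alpha$ has $\Pi_i=f((Mx)_\alpha)-cx_\alpha/\beta$. Since $0\le f(y)-f(1)\le c(y-1)$ for $y\ge1$, Lemma \ref{sim}(iii) gives
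\[
\pi_i=1-18x_\alpha+O(\gamma)=O(1).
\]

Call a player good if it lies in a display cell of a good block. At least $(1-2\gamma)N$ players are good. If a good player $i$ lies in class $a^\pm$, and $a$ displays position $k$ of block $t$, then
\[
\pi_i=\chi_i+O(\gamma),\qquad\text{where }\chi_i=\pm\mathrm{Enc}(b^t)_k .
\]
Exactly half of the good players have $\chi_i=1$, so $\sum_{i,j}|\pi_i-\pi_j|\ge(1-O(\gamma))N^2$. From \eqref{share} and \eqref{rank} we obtain
\begin{equation}\label{corr}
\sum_{i\text{ good}}\rho_i\chi_i\ \ge\ \Bigl(\frac\varepsilon2-O(\gamma)\Bigr)N\ \ge\ \frac\varepsilon4N .
\end{equation}

For each block $t$ and position $k$, let $\bar\rho_{tk}\in[-1,1]$ be the average of $\pm\rho_i$ over the $20\ell$ players in the corresponding display cells, the sign being that of the player's class. These numbers are computed from the ranking alone. Since $N\ge20\ell JK$, inequality \eqref{corr} shows that some good block $t$ has
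\[
\frac1K\sum_k\bar\rho_{tk}\,\mathrm{Enc}(b^t)_k\ge\frac\varepsilon4 .
\]
For $\mu\in[-1,1]$, form the word whose $k$th letter is $1$ if $\bar\rho_{tk}>\mu$ and $-1$ otherwise. When $\mu$ is uniform, this letter has mean $\bar\rho_{tk}$. Hence one of these words agrees with $\mathrm{Enc}(b^t)$ in at least $(\frac12+\frac\varepsilon8)K$ positions.

Each block gives at most $K+1$ distinct words. We apply the decoder of Theorem \ref{code} to all words of all blocks, and test every listed string. The answer $b^t$ is among them. So \textsc{Gap} is solved in polynomial time, and $\CLS=\FP$.
\end{proof}

\begin{remark}\label{convex}
If running time is ignored, the proof that (a) implies (b) gives an index as in (b) unconditionally. If $\beta$ is rational and $\beta|\lambda_{\min}|\le1$, then \eqref{quot} is convex, being a restriction of $s^\top(I+\beta A)s-2\,\one\cdot s$. It can then be minimized exactly in polynomial time (Kozlov et al.\ (1979)), so the index is efficient on these networks.
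\end{remark}

\section{Goyal's Original Property on Trees}\label{trees}

\begin{proof}[Proof of Theorem \ref{np}]
By Lemma \ref{basic}, once the set of active players is guessed, the conditions defining $\textit{PNE}^+_{\g}$ are linear. So the problem is in NP.

For hardness, take a 3-SAT formula in variables $k=1,\dots,n$. Form a path with one \emph{clause node} for each clause and one extra \emph{end node} at each end. Attach two leaves to each clause node and three to each end node. For each occurrence of variable $k$ in a clause, create a \emph{literal node} with $2k+5$ leaves.
\begin{itemize}
\item If the occurrence is positive, join the literal node to its clause node by a \emph{connector}, which is a path with three interior nodes.
\item If it is negative, use a connector with two interior nodes. Also attach to the literal node a \emph{padding node} that has two leaves of its own.
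\end{itemize}
The result is a tree. Call the nodes that carry leaves \emph{hubs}.

Suppose that a hub has equilibrium effort $y>0$. Each of its leaves then has effort $1-y$, so $1\ge y+2(1-y)$ and $y=1$. The hub has exposure 0 and its leaves have exposure 1, which is impossible in $\textit{PNE}^+_{\g}$. We may therefore restrict attention to profiles in which hubs have effort 0 and leaves have effort 1.

Such a profile is an equilibrium exactly when the interior of each connector is in equilibrium. For three interior nodes, the possible efforts are $(1,0,1)$ and $(0,1,0)$. For two, they are $(y,1-y)$ with $y\in[0,1]$. Let $y$ denote the effort next to the clause node. Then $y\in\{0,1\}$ for a positive occurrence, and the degrees and exposures are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Node & Degree & Exposure\\
\hline
leaf & 1 & 0\\
interior of a connector & 2 & at most 2\\
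padding node & 3 & 2\\
end node & 4 & 3\\
clause node & 7 & $2+y_1+y_2+y_3$\\
positive literal of variable $k$ & $2k+6$ & $2k+5+y$\\
negative literal of variable $k$ & $2k+7$ & $2k+6-y$\\
\hline
\end{tabular}
\end{center}
By Lemma \ref{basic}, the profile lies in $\textit{PNE}^+_{\g}$ if and only if two conditions hold. First, $y_1+y_2+y_3\ge1$ at every clause. Second, $y+y'\le1$ whenever $y$ and $y'$ belong to a positive and a negative occurrence of the same variable.

A satisfying assignment meets both conditions if we let each $y$ be the truth value of its literal. Conversely, suppose that both hold, and declare a variable true exactly when one of its positive occurrences has $y=1$. Every occurrence with $y>0$ is then a true literal, and every clause contains one.
\end{proof}

\section{Conclusion/Discussion}\label{concl}

The failure found by Kakhbod and Teneketzis is not special to degree. Unless $\CLS=\FP$, no efficient index ranks the payoffs of some equilibrium on every network. In this sense the local public goods game has no counterpart of Katz--Bonacich centrality. Unless $\mathsf P=\mathsf{NP}$, the networks on which degree does work have no efficiently testable description, even among trees.

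These are worst-case results about exact equilibria. In the networks used for Theorem \ref{main}(d), nearly all players lie close to one of two payoff levels that differ by $c/9$, so the prediction asked for is coarse. However, the incentives that decide who gets which level are exponentially small, and the proof does not apply to approximate equilibria with a fixed tolerance.

For $\beta=1$, the proof also relies on the presence of players with identical positions. If color refinement distinguishes all players, a maximal independent set can be chosen greedily without using labels, and its exposures give an efficient index on those networks. We do not know whether the word ``symmetric'' can be removed from Theorem \ref{main}(d).

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}\small

Ballester, C., A. Calv\'o-Armengol and Y. Zenou (2006), ``Who's Who in Networks. Wanted: The Key Player'', \textit{Econometrica} 74, 1403--1417.

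Bramoull\'e, Y. and R. Kranton (2007), ``Public Goods in Networks'', \textit{Journal of Economic Theory} 135, 478--494.

Bramoull\'e, Y., R. Kranton and M. D'Amours (2014), ``Strategic Interaction and Networks'', \textit{American Economic Review} 104, 898--930.

Daskalakis, C., P. Goldberg and C. Papadimitriou (2009), ``The Complexity of Computing a Nash Equilibrium'', \textit{SIAM Journal on Computing} 39, 195--259.

Daskalakis, C. and C. Papadimitriou (2011), ``Continuous Local Search'', \textit{Proceedings of SODA}, 790--804.

Deligkas, A., M. Fasoulakis and S. Ioannidis (2026), ``The Complexity of KKT Points of Quadratic Programs with Polynomially-Bounded Coefficients'', arXiv:2611.03945.

Fearnley, J., P. Goldberg, A. Hollender and R. Savani (2022), ``The Complexity of Gradient Descent: CLS $=$ PPAD $\cap$ PLS'', \textit{Journal of the ACM} 70, 7:1--7:74.

Fearnley, J., P. Goldberg, A. Hollender and R. Savani (2024), ``The Complexity of Computing KKT Solutions of Quadratic Programs'', \textit{Proceedings of STOC}, 892--903; arXiv:2311.13738.

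Galeotti, A., S. Goyal, M. Jackson, F. Vega-Redondo and L. Yariv (2010), ``Network Games'', \textit{Review of Economic Studies} 77, 218--244.

Ghosh, A. and A. Hollender (2024), ``The Complexity of Symmetric Bimatrix Games with Common Payoffs'', arXiv:2410.08031.

Goyal, S. (2007), \textit{Connections: An Introduction to the Economics of Networks}, Princeton University Press.

Guruswami, V. and M. Sudan (2000), ``List Decoding Algorithms for Certain Concatenated Codes'', \textit{Proceedings of STOC}, 181--190.

Hub\'a\v{c}ek, P. and E. Yogev (2020), ``Hardness of Continuous Local Search: Query Complexity and Cryptographic Lower Bounds'', \textit{SIAM Journal on Computing} 49, 1128--1172.

Kakhbod, A. and D. Teneketzis (2011), ``Games on Social Networks: On a Problem Posed by Goyal'', \textit{Economics Bulletin} 31, 2177--2184; arXiv:1001.3896.

Kozlov, M., S. Tarasov and L. Khachiyan (1979), ``Polynomial Solvability of Convex Quadratic Programming'', \textit{Soviet Mathematics Doklady} 20, 1108--1111.

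Krentel, M. (1990), ``On Finding and Verifying Locally Optimal Solutions'', \textit{SIAM Journal on Computing} 19, 742--749.

Kumar, R. and D. Sivakumar (1999), ``Proofs, Codes, and Polynomial-Time Reducibilities'', \textit{Proceedings of the IEEE Conference on Computational Complexity}, 46--53.

Papadimitriou, C. and B. Peng (2021), ``Public Goods Games in Directed Networks'', \textit{Proceedings of EC}, 745--762.

Sadler, E. (2022), ``Ordinal Centrality'', \textit{Journal of Political Economy} 130, 926--955.

Schechtman, E. and S. Yitzhaki (1987), ``A Measure of Association Based on Gini's Mean Difference'', \textit{Communications in Statistics: Theory and Methods} 16, 207--231.

Tewolde, E., B. Zhang, C. Oesterheld, T. Sandholm and V. Conitzer (2025), ``Computing Game Symmetries and Equilibria That Respect Them'', \textit{Proceedings of AAAI}.

\endgroup
\end{document}
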